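# A short proof of the regret bound for collaborative online ranking with latent global information

Claude

*Autonomous unpublished manuscript*

## Abstract

When related rating tasks are learned from a data stream, each task can be modeled by a shared component plus a personal one. Li et al. (2019) proposed the algorithm COR-LT for this model and bounded its regret, for Lipschitz ranking losses, constant step sizes and a zero initial model, by a potential argument. We prove their theorem under the same assumptions and with the same constants by expanding one sum of squares. The diagonal terms give the bound and the cross terms give the regret. The proof needs no latent iterates, telescoping sum, change of norm or auxiliary maximization. The tuned form of the theorem prescribes a step size that depends on the task, so we allow one step size per task. Explicit ranking data show that the tuned bound is attained for some comparators, and that it can fail for every common step size when the personal components have unequal norms.

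**Keywords** Learning to rank · Online learning · Multitask learning · Regret bound

## 1 Introduction

A service that predicts star ratings for many users faces many ordinal regression problems at once. Its users agree on some things and differ on others, and their ratings arrive over time. A natural design gives each user the sum of a global model and a personal correction, and adjusts both whenever new ratings are observed.

Li et al. [7] developed this design into *collaborative online ranking with latent global information* (COR-LT). Their main theorem compares its cumulative loss with that of arbitrary fixed models for the tasks. For Lipschitz losses and suitably tuned constant step sizes, the difference after $T$ rounds is $O(\sqrt T)$. Their proof follows the global and personal components through time. It defines the decrease of a weighted distance in each round, bounds the total decrease from above, and bounds each single decrease from below.

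In this paper, we obtain the theorem from one expansion. To each component of the comparator we add the corresponding scaled gradients of all rounds, and we square the result. The diagonal terms total at most the claimed bound, and the cross terms total at most the negative of the regret. Since squares are nonnegative, the theorem follows. No earlier regret bound or lemma is invoked.

Section 2 compares this argument with the known ones. Section 3 fixes the notation. Section 4 describes the algorithm and states the theorem. Section 5 tests the bounds on constructed data, and Sect. 6 concludes. The proof of the theorem is in Appendix A and is independent of Sect. 5.

## 2 Related work

Online ranking with a weight vector and thresholds goes back to PRank [3]. The decomposition into shared and personal components, and its treatment as $N+1$ blocks for $N$ tasks, appear in Evgeniou and Pontil [5]. We borrow this view when we give the shared component the index 0. Besides the proof in [7], we know of two routes to the theorem. Both begin, as ours does, by replacing each loss with its linearization [11].

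The first route is Zinkevich's analysis of online gradient descent [11]. One recognizes the multitask update as gradient descent in a suitable inner product, proves a one-round relation for the distance to the comparator, and telescopes. Changes of inner product of this kind underlie the multitask perceptron [1] and multitask mirror descent [2].

The second route, due to Streeter and McMahan [10, Lemma 2 and Appendix A], is the closest to ours. For a single unconstrained learner in one dimension, they express the cumulative linear reward through the square of the gradient sum. They then introduce the comparator and maximize a quadratic over all values of that sum. To apply this to COR-LT, one also splits the algorithm into $N+1$ learners. The idea of squaring the gradient sum is taken from their work. We place the comparator inside the square as one more summand, so that the cross terms are already the linearized multitask regret, with its sign reversed. The separate reward formula and the maximization are then unnecessary.

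All of these arguments rest on the same Euclidean algebra. In particular, our sum of squares equals the final distance that a telescoping proof discards, a remainder kept explicitly in, e.g., [8, Lemma 3.3]. Combining convexity inequalities with squares is also the usual form of a certificate in performance estimation [4]. Our contribution is a derivation with fewer steps, not a new identity for gradient descent. The saving is large relative to [7] and modest relative to the route through [10].

Finally, Streeter and McMahan [9, Sects. 2.2–2.3] combined oscillating and constant gradients to show that one learning rate cannot suit all coordinates. Section 5 adapts their idea to ranking losses and coupled tasks.

## 3 Problem setting

There are $N$ tasks and $T$ rounds, and $[n]$ denotes $\{1,\dots,n\}$. In round $t$, task $i$ receives an instance $\mathbf x_t^i\in\mathbb R^d$ with rank $y_t^i\in[k]$. A model is a vector $\boldsymbol\theta=(\mathbf w,\mathbf b)\in\mathbb R^d\times\mathbb R^{k-1}$ of weights and thresholds. With the convention $b[k]=\infty$, it assigns to $\mathbf x$ the least rank $r$ such that $\mathbf w\cdot\mathbf x<b[r]$. All norms are Euclidean.

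Let $l_t^i[r]=1$ if $y_t^i>r$, and $l_t^i[r]=-1$ otherwise. The loss is

$$
\ell_t^i(\boldsymbol\theta)=\sum_{r=1}^{k-1}\max\bigl\{0,\;1-l_t^i[r]\,(\mathbf w\cdot\mathbf x_t^i-b[r])\bigr\}.
$$

As in [7], we assume that every $\ell_t^i$ is $L$-Lipschitz, where $L>0$.

Let $\boldsymbol\theta_t^i$ be the model used by task $i$ in round $t$. Define $\mathbf g_t^i$ as the sum of $l_t^i[r]\,(-\mathbf x_t^i,\mathbf e_r)$ over those $r$ whose term is positive at $\boldsymbol\theta_t^i$, where $\mathbf e_r$ is the $r$th unit vector. Each term of the loss is a maximum of two affine functions, and we have taken the gradient of one that attains the maximum. Hence

$$
\mathbf g_t^i\cdot(\boldsymbol\theta-\boldsymbol\theta_t^i)\le \ell_t^i(\boldsymbol\theta)-\ell_t^i(\boldsymbol\theta_t^i)\quad\text{for all }\boldsymbol\theta. \tag{1}
$$

Taking $\boldsymbol\theta=\boldsymbol\theta_t^i+\mathbf g_t^i$ gives $\|\mathbf g_t^i\|^2\le L\|\mathbf g_t^i\|$. Writing $\mathbf g_t^0=\sum_{i=1}^N\mathbf g_t^i$, we therefore have

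$$
\|\mathbf g_t^i\|\le L\quad(i\in[N]),\qquad \|\mathbf g_t^0\|\le NL. \tag{2}
$$

## 4 Collaborative online ranking with latent global information

### 4.1 The algorithm

COR-LT moves each model against its own gradient and against the total gradient of all tasks. We write it with a personal step size $\eta_i$ for task $i$ and a global step size $\tau$. The choice $\eta_1=\dots=\eta_N=\eta$ gives Algorithm 3 of [7].

> **Algorithm 1: COR-LT**
>
> 1. **Input:** step sizes $\eta_1,\dots,\eta_N$ and $\tau$
> 2. **Initialize:** $\boldsymbol\theta_1^i=\mathbf 0$ for $i\in[N]$
> 3. **for** $t=1,\dots,T$ **do**
> 4. &emsp;For each $i\in[N]$, rank $\mathbf x_t^i$ with $\boldsymbol\theta_t^i$, observe $y_t^i$ and compute $\mathbf g_t^i$
> 5. &emsp;For each $i\in[N]$, set $\boldsymbol\theta_{t+1}^i=\boldsymbol\theta_t^i-\eta_i\mathbf g_t^i-\tau\mathbf g_t^0$
> 6. **end for**

### 4.2 The regret bound

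A comparator consists of a global component $\mathbf z^0=(\mathbf u,\mathbf a)$ and personal components $\mathbf z^i=(\mathbf v^i,\mathbf c^i)$, all arbitrary vectors in $\mathbb R^d\times\mathbb R^{k-1}$. It uses the fixed model $\boldsymbol\theta^i=\mathbf z^0+\mathbf z^i$ for task $i$. The regret against it is

$$
R=\sum_{t=1}^T\sum_{i=1}^N\bigl[\ell_t^i(\boldsymbol\theta_t^i)-\ell_t^i(\boldsymbol\theta^i)\bigr].
$$

Comparison with a single model for all tasks is the case $\mathbf z^1=\dots=\mathbf z^N$. The following result contains Theorem 1 of [7] and is proved in Appendix A.

**Theorem 1** *Run Algorithm 1 with positive step sizes on any sequence of samples whose losses are $L$-Lipschitz. For every comparator,*

$$
R\le B:=\sum_{i=1}^N\frac{\|\mathbf z^i\|^2}{2\eta_i}+\frac{\|\mathbf z^0\|^2}{2\tau}+\sum_{i=1}^N\frac{\eta_i}{2}L^2T+\frac{\tau}{2}N^2L^2T. \tag{3}
$$

*If $\eta_i=\|\mathbf z^i\|/(L\sqrt T)$ for all $i\in[N]$ and $\tau=\|\mathbf z^0\|/(NL\sqrt T)$, then*

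$$
R\le\Bigl(\sum_{i=1}^N\|\mathbf z^i\|+N\|\mathbf z^0\|\Bigr)L\sqrt T. \tag{4}
$$

*The bound (4) also holds when some of these prescribed step sizes are zero.*

**Remark** With $\eta_i=\eta$, Eq. (3) is the first bound of [7]. For the second bound, [7] sets $\eta=\|(\mathbf v^i,\mathbf c^i)\|/(L\sqrt T)$, whose right-hand side depends on $i$. This can mean either that the personal components have equal norms or that each task has its own step size. Theorem 1 covers both readings.

## 5 Results on constructed data

### 5.1 Testbed

We use two ranks and set every instance to $\mathbf 0$, so that only the threshold $b=b[1]$ matters. A sample is described by its sign $l=l[1]\in\{-1,1\}$, and its loss is $\max\{0,1+lb\}$. Thus $L=1$. All tasks use a common personal step size $\eta$.

### 5.2 Evaluation of the bounds

The next result, proved in Appendix B, shows that the constants in Theorem 1 cannot be lowered in general. It also shows that Eq. (4) does not extend to a common step size with arbitrary personal norms.

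**Proposition 2** *Consider the testbed above with $T=m^2$ for a positive integer $m$.*

*(a) Let $N\ge1$ and $\alpha,\beta>0$ with $\alpha+\beta\le1$. There are data and a comparator with $\|\mathbf z^0\|=\alpha$ and $\|\mathbf z^i\|=\beta$ for all $i\in[N]$, for which the tuned step sizes give equality in (3) and (4).*

*(b) Let $m$ be even and $N=2n^2$ for an integer $2\le n\le m$. There are data and a comparator for which the right-hand side of (4) equals $2m$, whereas $R\ge 2nm$ for every common $\eta>0$ and every $\tau>0$.*

## 6 Conclusions

For Lipschitz ranking losses, the regret bound of COR-LT follows from the subgradient inequality and the expansion of one sum of squares. The same expansion handles task-dependent step sizes, which the tuned bound needs in general when the personal norms differ. The argument applies to any losses satisfying (1) and (2). It relies on constant step sizes and the absence of projections, both of which are features of COR-LT.

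## A Appendix: Proof of Theorem 1

Put $\eta_0=\tau$. Since the models start at zero, the update rule gives, for $i\in[N]$,

$$
\boldsymbol\theta^i-\boldsymbol\theta_t^i=\Bigl(\mathbf z^0+\eta_0\sum_{s<t}\mathbf g_s^0\Bigr)+\Bigl(\mathbf z^i+\eta_i\sum_{s<t}\mathbf g_s^i\Bigr). \tag{5}
$$

Expanding each square below into diagonal terms and cross terms, we obtain

$$
\begin{aligned}
0&\le\sum_{i=0}^N\frac1{2\eta_i}\bigl\|\mathbf z^i+\eta_i\mathbf g_1^i+\dots+\eta_i\mathbf g_T^i\bigr\|^2\\
&=\sum_{i=0}^N\Bigl(\frac{\|\mathbf z^i\|^2}{2\eta_i}+\frac{\eta_i}2\sum_{t=1}^T\|\mathbf g_t^i\|^2\Bigr)
+\sum_{t=1}^T\sum_{i=0}^N\mathbf g_t^i\cdot\Bigl(\mathbf z^i+\eta_i\sum_{s<t}\mathbf g_s^i\Bigr).
\end{aligned} \tag{6}
$$

The diagonal part is at most $B$ by (2). By (5) and $\mathbf g_t^0=\sum_{i=1}^N\mathbf g_t^i$, the cross part equals $\sum_{t=1}^T\sum_{i=1}^N\mathbf g_t^i\cdot(\boldsymbol\theta^i-\boldsymbol\theta_t^i)$, which is at most $-R$ by (1). Hence $0\le B-R$, which is (3).

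Substituting the tuned step sizes gives (4). If a tuned $\eta_i$ is zero, then $\mathbf z^i=\mathbf 0$ and its bracket in (5) vanishes, so the same proof applies with that index omitted from (6). ∎

## B Appendix: Proof of Proposition 2

For $0\le M\le T$ with $T-M$ even, let $S_M$ be the sign sequence consisting of $(T-M)/2$ pairs $(+1,-1)$ followed by $M$ signs $+1$. Consider a threshold that starts at $0$ and moves by $-\lambda l$ whenever its loss is positive, where $\lambda>0$.

On $S_M$, each pair costs $2+\lambda$ and returns the threshold to $0$. After $j$ of the last $M$ rounds the threshold is at least $-j\lambda$, so the next loss is at least $1-j\lambda$. The total loss is therefore at least

$$
\frac{T-M}{2}(2+\lambda)+M-\frac{\lambda M(M-1)}2=T+\frac\lambda2(T-M^2).
$$

A fixed threshold $-\rho$ with $0\le\rho\le1$ has total loss $T-\rho M$. The regret against it is thus at least

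$$
\rho M+\frac\lambda2(T-M^2). \tag{7}
$$

In both constructions below, the weight parts of the comparator are zero.

**(a)** Give every task the sequence $S_m$, which is defined because $m^2-m$ is even. Take $a=-\alpha$ and $c^i=-\beta$. The thresholds of all tasks remain equal and move as above with $\lambda=\eta+N\tau$. By (7), $R\ge N(\alpha+\beta)m$. For the tuned step sizes this is the right-hand side of both (3) and (4), so Theorem 1 forces equality.

**(b)** Give task 1 the sequence $S_{nm}$ and every other odd-numbered task the sequence $S_0$. Give task $2j$ the negated signs of task $2j-1$. By induction on $t$, paired tasks have opposite thresholds and opposite gradients. Hence $\mathbf g_t^0=\mathbf 0$ in every round, and each task moves as above with $\lambda=\eta$, up to reflection.

Take $c^1=-1$, $c^2=1$ and all other components zero. The right-hand side of (4) is then $2m$. Summing (7) over the tasks gives

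$$
R\ge 2nm+\eta(T-n^2T)+(2n^2-2)\frac{\eta T}{2}=2nm. \qquad ∎
$$

The failure of (4) in part (b) does not depend on having zero components. Replacing $a$ and $c^3,\dots,c^N$ by $\varepsilon>0$ changes $R$ by at most $2NT\varepsilon$ and the right-hand side of (4) by at most $2Nm\varepsilon$. For small $\varepsilon$, Eq. (4) therefore still fails for all common $\eta>0$ and all $\tau>0$.

## References

1. Cavallanti G, Cesa-Bianchi N, Gentile C (2010) Linear algorithms for online multitask classification. J Mach Learn Res 11:2901–2934
2. Cesa-Bianchi N, Laforgue P, Paudice A, Pontil M (2022) Multitask online mirror descent. Trans Mach Learn Res. arXiv:2106.02393
3. Crammer K, Singer Y (2001) Pranking with ranking. In: Advances in neural information processing systems 14, pp 641–647
4. Drori Y, Teboulle M (2014) Performance of first-order methods for smooth convex minimization: a novel approach. Math Program 145:451–482
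5. Evgeniou T, Pontil M (2004) Regularized multi-task learning. In: Proceedings of the tenth ACM SIGKDD international conference on knowledge discovery and data mining, pp 109–117
6. Hoi SCH, Sahoo D, Lu J, Zhao P (2018) Online learning: a comprehensive survey. arXiv:1802.02871 (Sect. 4.3 gives general background on online multitask learning)
7. Li G, Zhao P, Mei T, Yang P, Shen Y, Chang JK, Hoi SCH (2019) Collaborative online ranking algorithms for multitask learning. Knowl Inf Syst 62(6):2327–2348
8. Meunier E, Hendrickx JM (2027) Minimax regret and uniqueness of optimal stepsizes for projected online gradient descent. arXiv:2612.44646
9. Streeter M, McMahan HB (2010) Less regret via online conditioning. arXiv:1002.4862
10. Streeter M, McMahan HB (2012) No-regret algorithms for unconstrained online convex optimization. In: Advances in neural information processing systems 25. arXiv:1211.2260
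11. Zinkevich M (2003) Online convex programming and generalized infinitesimal gradient ascent. In: Proceedings of the twentieth international conference on machine learning, pp 928–935
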